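# Optimal Meshes for Gaussian Processes: Matching the Number of Nodes to the Information in the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite element representations of Matérn Gaussian processes need a mesh, and existing statistical theory gives sufficient sizes for uniform meshes as the sample size $N$ grows. We determine how many nodes are needed, and where to put them, for a given finite design. We require that the mean squared error of every linear predictor, at every location, be reproduced within a prescribed factor. In every dimension $D$ and for every smoothness $\nu>0$, an explicit graded mesh with elements of suitable degree achieves this with $O(\kappa^D+\mathcal I)$ nodes. Here $\kappa$ is the inverse lengthscale and $\mathcal I$ is the mutual information between the field and the data. The constant does not depend on the design, $N$, $\kappa$ or the noise level. No shape-regular mesh does better if $\nu<1$, or if $\nu=1$ and the design avoids a boundary layer. For $\nu>1$ the count is optimal up to a logarithm, and a logarithmic gap can occur. The results include mass lumping for linear elements.

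## 1 Introduction

Regression with a Gaussian process (GP) prior becomes expensive when the number $N$ of observations is large. The stochastic partial differential equation (SPDE) approach of Lindgren, Rue and Lindström [15] replaces a Matérn-type GP $u$ on a domain in $\mathbb R^D$ by a finite element (FE) field
$$u_h(x)=\sum_{i=1}^{n_h}w_ie_i(x),$$
with locally supported $e_i$ and Gaussian weights $w_i$. Cost and accuracy are then governed by the mesh. This paper finds the smallest mesh, up to constants, on which $u_h$ can take the place of $u$ in prediction.

Sanz-Alonso and Yang [19] proposed to choose $n_h$ by comparing numerical and statistical errors. Write $s=\nu+D/2$, where $\nu$ is the Matérn smoothness. For regression with $s>D$ they showed that a uniform grid with $n_h\asymp N^{D/((2s-2D)\wedge4)}$ nodes preserves posterior contraction rates, so that $n_h\ll N$ can suffice. Their condition is only sufficient, and it does not use the locations of the data. It also excludes the most common model, $D=s=2$. Their simulations point to more than is proved: the error itself, and not only its rate, matches that of the exact model once $n_h$ passes a threshold, and this threshold depends strongly on the lengthscale $1/\kappa$.

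Our main result, Theorem 3.5, identifies such a threshold. Call $u_h$ *faithful* if it reproduces, within a prescribed factor, the mean squared error of every linear predictor of $u(x)$ for every $x$. Let $K$ be the prior covariance matrix at the design points and $\tau^2$ the noise variance. The number of nodes needed for faithfulness is
$$n_h\asymp\kappa^D+\mathcal I,\qquad \mathcal I=\tfrac12\log\det(I_N+\tau^{-2}K).\tag{1.1}$$
Thus one needs a bounded number of nodes per correlation volume and per unit of information. The upper bound holds for all $D$ and $\nu$ and for all designs, including clusters, replicates and points on curves. The lower bound holds for $\nu<1$, and for $\nu=1$ away from the boundary. In the remaining cases it holds up to a logarithm, and without the logarithm for regular designs. The mesh is built by counting design points in balls, and $K$ is never formed.

The numerical analysis of the SPDE approach gives absolute error bounds for the field and its covariance [4, 7], recently with mass lumping [1]. Kim, Bhattacharya and Pati [13] obtain contraction rates by placing a prior on the resolution of a regular grid. In contrast, we need bounds relative to the prediction error, which may vary by many orders of magnitude over the domain. Our criterion is a finite-sample form of Stein's uniform asymptotic optimality [22]; see also [14]. The closest design-dependent guarantees concern Nyström methods, which approximate $K+\tau^2I_N$ spectrally [17], and posterior variances within a constant factor [6], with rank equal to the effective dimension up to logarithms. Those methods use globally supported kernel sections and dense linear algebra. They do not cover a prior obtained by discretizing the SPDE. For $\nu\le1$ we show that the effective dimension is in fact not the right count for meshes.

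Several tools have a long history. Our local resolution is a bias–variance bandwidth of the kind used in [21, 12], and an analogue of the critical radius of a Schrödinger operator [20]. Counting eigenvalues by stopping dyadic subdivisions goes back to Birman and Solomjak [2] and to Fefferman and Phong [11]. Upper bounds on the largest possible $\mathcal I$ are central in the bandit literature [24, 16], whereas we need a two-sided formula for each design. Our FE estimate builds on the local energy method of Nitsche and Schatz [18] and on its weighted form for mildly graded meshes, as in Demlow and Stevenson [8]. We extend it to all powers of $\kappa^2-\Delta$, uniformly in $\kappa$. As in [5], fractional powers are reached through a resolvent integral.

Section 2 describes the model and the criterion. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Section 6 contains the proofs.

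**Notation.** We write $a\wedge b=\min\{a,b\}$ and $\log_+=\max\{\log,0\}$. The $L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|\cdot\|_S$ is the $L^2$ norm on a set $S$. Balls $B(x,r)$ are open. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $D$, $s$, the polynomial degree and the mesh regularity constants. They never depend on $N$, the design, $\kappa$ or $\tau$.

## 2 Background and Problem Setting

### 2.1 Matérn-type Gaussian Processes

Let $\mathcal D=[0,1]^D$, $\kappa\ge1$, $s>D/2$ and $\nu=s-D/2$. The Neumann Laplacian has eigenvalues $\pi^2|k|^2$ and orthonormal eigenfunctions $\Psi_k\propto\prod_d\cos(\pi k_dx_d)$, for $k\in\mathbb N_0^D$. As in [19], the prior is the solution of $(\kappa^2-\Delta)^{s/2}u=\kappa^\nu\mathcal W$ with white noise $\mathcal W$:
$$u=\kappa^\nu\sum_k(\kappa^2+\pi^2|k|^2)^{-s/2}\xi_k\Psi_k,\qquad\xi_k\overset{i.i.d.}\sim\mathcal N(0,1).$$
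For a function or a finite signed measure $f$, put
$$\|f\|_{(t)}^2=\sum_k(\kappa^2+\pi^2|k|^2)^t(f,\Psi_k)^2.$$
The reproducing kernel Hilbert space $\mathbb H$ of $u$ has norm $\|f\|_{\mathbb H}=\kappa^{-\nu}\|f\|_{(s)}$. For a measure $\mu$ we have $\operatorname{Var}\mu(u)=\kappa^{2\nu}\|\mu\|_{(-s)}^2$. In particular, $\operatorname{Var}u(x)\lesssim1$.

### 2.2 Finite Element Representations on Graded Meshes

A *mesh* $\mathcal T$ is a conforming partition of $\mathcal D$ into closed simplices $T$ with diameters $h_T$. We write $h$ for the function equal to $h_T$ on $T$. All meshes are shape-regular: each $T$ contains a ball of radius $h_T/\gamma$, and $h_T\le\gamma h_{T'}$ whenever $T$ and $T'$ touch. The constant $\gamma$ is fixed, and is large enough to admit the bisection meshes of Subsection 3.1. The ratio of the largest to the smallest diameter is unrestricted.

Let $V_h$ be the space of continuous piecewise polynomials of degree at most $p$, and let $n_h=\dim V_h\asymp\int_{\mathcal D}h^{-D}$. Throughout,
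$$m=\lceil s/2\rceil,\qquad p\ge2m-1.$$
Linear elements therefore cover all $s\le2$. Let $(\cdot,\cdot)_h$ be the $L^2$ inner product on $V_h$. If $p=1$, we also allow the lumped inner product $(v,w)_h=\int I_h(vw)$, where $I_h$ is nodal interpolation. All results hold for both choices.

Let $\psi_{h,i}$ be a $(\cdot,\cdot)_h$-orthonormal basis of $V_h$ such that $(\nabla\psi_{h,i},\nabla v)=\Lambda_{h,i}(\psi_{h,i},v)_h$ for all $v\in V_h$. The FE representation of $u$ is
$$u_h=\kappa^\nu\sum_{i=1}^{n_h}(\kappa^2+\Lambda_{h,i})^{-s/2}\xi_i\psi_{h,i}.$$
For integer $s$ its nodal weights have precision $\kappa^{-2\nu}(\kappa^2M+G)[M^{-1}(\kappa^2M+G)]^{s-1}$, where $M$ and $G$ are the mass and stiffness matrices. With lumping this is the sparse model of [15]. We have $\operatorname{Var}\mu(u_h)=\kappa^{2\nu}\|\mu\|_{(-s),h}^2$, where
$$\|\mu\|_{(-s),h}^2=\sum_i(\kappa^2+\Lambda_{h,i})^{-s}\mu(\psi_{h,i})^2.$$

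### 2.3 Regression and Information Gain

The design consists of arbitrary points $X_1,\dots,X_N\in\mathcal D$, with repetitions allowed. We observe
$$Y_i=f(X_i)+\tau Z_i,\qquad Z_i\overset{i.i.d.}\sim\mathcal N(0,1),\quad\tau>0.$$
Under the prior $f=u$, the vector $Y$ has covariance $\Sigma=K+\tau^2I_N$. We denote the posterior mean and variance by $\hat f(x)$ and $\sigma^2(x)$. A subscript $h$ marks the same objects under the prior $f=u_h$, and $\Pi_h(\cdot\mid Y)$ is the corresponding posterior.

The *information gain* $\mathcal I$ in (1.1) is the mutual information between $u$ and $Y$. The *effective dimension* is
$$d_{\rm eff}=\operatorname{tr}(K\Sigma^{-1})=\tau^{-2}\sum_i\sigma^2(X_i).$$
Apply $\frac t{1+t}\le\log(1+t)\le\frac t{1+t}(1+\log(1+t))$ to the eigenvalues of $\tau^{-2}K$, which are at most $CN/\tau^2$. This gives
$$d_{\rm eff}\le2\mathcal I\lesssim d_{\rm eff}\log(2+N/\tau^2).\tag{2.1}$$

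### 2.4 Our Criterion: Matching All Prediction Errors

For $x\in\mathcal D$ and $a\in\mathbb R^N$, let $R(x,a)$ and $R_h(x,a)$ be the values of $\mathbb E(f(x)-a^\top Y)^2$ under $f=u$ and $f=u_h$. With $\mu=\delta_x-\sum_ia_i\delta_{X_i}$,
$$R(x,a)=\kappa^{2\nu}\|\mu\|_{(-s)}^2+\tau^2|a|^2,\qquad R_h(x,a)=\kappa^{2\nu}\|\mu\|_{(-s),h}^2+\tau^2|a|^2.\tag{2.2}$$
For $\Gamma>1$, we say that $u_h$ is **$\Gamma$-faithful** if
$$\Gamma^{-1}R(x,a)\le R_h(x,a)\le\Gamma R(x,a)\qquad\text{for all }x\in\mathcal D,\ a\in\mathbb R^N.$$
Faithfulness controls predictions and their reported uncertainty. It also implies the matching of contraction rates used in [19]. That criterion is based on the concentration function of [25],
$$\varphi_{f_0}(r)=\inf_{g\in\mathbb H:\|g-f_0\|_\infty<r}\|g\|_{\mathbb H}^2-\log\mathbb P(\|u\|_\infty<r).$$

**Proposition 2.1.** *Suppose that $u_h$ is $\Gamma$-faithful.*

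1. *For every $x$, $\Gamma^{-1}\sigma^2(x)\le\sigma_h^2(x)\le\Gamma\sigma^2(x)$. Under the exact model, $\mathbb E(\hat f_h(x)-\hat f(x))^2\le(\Gamma^2-1)\sigma^2(x)$.*
2. *$\Gamma^{-1}\Sigma\preceq\Sigma_h\preceq\Gamma\Sigma$, and $d_{\rm eff}\le\Gamma\operatorname{rank}K_h$.*
3. *Let the data come from a fixed function $f_0$, and let $\varphi_{f_0}(r_N)\le Nr_N^2$. Then $\mathcal I\le(1+\frac1{2\tau^2})Nr_N^2$ and*
$$\mathbb E_{f_0}\int\frac1N\sum_{i=1}^N(f-f_0)(X_i)^2\,d\Pi_h(f\mid Y)\le\Gamma(3+4\tau^2)\,r_N^2.$$

## 3 Main Results

### 3.1 Local Resolution and Mesh Construction

Let $N(A)$ be the number of design points in a set $A$. Define the *local resolution*
$$\rho(x)=\max\Big\{r\in(0,1/\kappa]:\ N(B(x,r))\,(\kappa r)^{2\nu}\le\tau^2\Big\}.\tag{3.1}$$
Features of the prior at scale $r$ have variance of order $(\kappa r)^{2\nu}$. An average of the data in $B(x,r)$ has noise variance $\tau^2/N(B(x,r))$. So $\rho(x)$ is the scale below which noise hides the field. The maximum is attained because the balls are open. The function $\rho$ is positive, and it is $1$-Lipschitz because $B(y,\rho(x)-|x-y|)\subset B(x,\rho(x))$.

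Our first result says that the information gain counts cells of size $\rho$.

**Theorem 3.1.** *For every design, every $\kappa\ge1$ and every $\tau>0$,*
$$\int_{\mathcal D}\rho(x)^{-D}\,dx\asymp\kappa^D+\mathcal I.$$

Let $0<\epsilon\le1$. A mesh is *$\epsilon$-adapted* if there is an $\epsilon$-Lipschitz function $\eta$ with
$$c_0\eta\le h\le\eta\le\epsilon\rho\quad\text{on }\mathcal D.$$
Here $c_0>0$ is a fixed small number, which we count among the regularity constants. Such meshes are produced by the following rule.

> **Refinement rule.** Start from the Kuhn triangulation of the cube into $D!$ simplices. While some simplex $T$, with barycenter $x$, has $h_T>\epsilon\rho(x)/2$, bisect it and restore conformity, using the newest vertex bisection of [23].

**Lemma 3.2.** *The rule terminates. Its output is $\epsilon$-adapted with $\eta=\epsilon\rho$, and has $n_h\asymp\epsilon^{-D}(\kappa^D+\mathcal I)$.*

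### 3.2 Relative Error Bounds

The operator $(\kappa^2-\Delta)^{-s}$ is nonlocal, so coarse elements far from the data could spoil the accuracy near the data. The next estimate shows that their effect is a small *relative* error.

**Lemma 3.3.** *There is $\epsilon_0\in(0,1)$ with the following property. If $\epsilon\le\epsilon_0$ and $\eta\ge h$ is $\epsilon$-Lipschitz, then for all $g\in L^2(\mathcal D)$,*
$$\big|\,\|g\|_{(-s),h}-\|g\|_{(-s)}\big|\lesssim\|\eta^sg\|+\epsilon^{2m}\|g\|_{(-s)}.$$

On an adapted mesh the local term $\|\eta^sg\|$ is dominated by the statistical error. This leads to the following bound.

**Theorem 3.4.** *On every $\epsilon$-adapted mesh with $\epsilon\le\epsilon_0$,*
$$\sup_{x\in\mathcal D}\ \sup_{a\in\mathbb R^N}\left|\sqrt{\frac{R_h(x,a)}{R(x,a)}}-1\right|\le C\epsilon^\nu.$$

### 3.3 The Optimal Number of Nodes

**Theorem 3.5.** *Let the design, $\kappa\ge1$ and $\tau>0$ be arbitrary.*

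1. *For $\delta\in(0,1]$, the refinement rule with $\epsilon=c\,\delta^{1/\nu}$ gives a $(1+\delta)$-faithful representation with*
$$n_h\le C\delta^{-D/\nu}(\kappa^D+\mathcal I).$$

*Conversely, suppose that $u_h$ is $\Gamma$-faithful on some mesh. Then the following hold, with constants that also depend on $\Gamma$.*

2. *For every $\nu>0$, we have $\kappa h\lesssim1$ and*
$$n_h\gtrsim\kappa^D+d_{\rm eff}\gtrsim\kappa^D+\frac{\mathcal I}{\log(2+N/\tau^2)}.$$
3. *If $\nu<1$, then $h\lesssim\rho$ everywhere, and $n_h\gtrsim\kappa^D+\mathcal I$.*
4. *If $\nu=1$ and all design points are at distance at least $\beta/\kappa$ from $\partial\mathcal D$, where $\beta\in(0,1]$, then $n_h\gtrsim\kappa^D+\mathcal I$. The constant also depends on $\beta$.*

**Remark 3.6.** Parts 1 and 4 prove (1.1) for the standard planar model, with $s=2$, linear elements and lumped mass. The assumption in part 4 corresponds to the usual practice of extending the domain by a multiple of the correlation range. Part 3 covers the exponential covariance, $\nu=1/2$, in every dimension. It also shows that our mesh is optimal locally: no faithful mesh is coarser by more than a constant factor at any point.

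**Remark 3.7.** The resolution decreases with $\kappa$ and increases with $\tau$. A mesh built for $(\kappa_0,\tau_0)$ is therefore adapted, and so faithful, for all $1\le\kappa\le\kappa_0$ and $\tau\ge\tau_0$ at once.

## 4 Examples

Fix $\Gamma>1$, and let $n^*$ be the smallest $n_h$ for which some mesh gives a $\Gamma$-faithful representation. Constants in this section may depend on $\Gamma$.

### 4.1 Arbitrary Designs

**Corollary 4.1.** *For every design,*
$$\kappa^D\lesssim n^*\lesssim\kappa^D+\big(N\kappa^{2\nu}/\tau^2\big)^{D/(2\nu+D)}.$$

For fixed $\kappa$ and $\tau$, we can therefore take $n_h\ll N$ for every smoothness and dimension. For fixed $\tau$, we need $n_h\gg N$ exactly when $\kappa^D\gg N$. This agrees with the role of short lengthscales in the simulations of [19]. Moreover, by Proposition 2.1, any contraction rate $r_N$ given by the concentration function of $u$ is preserved with $O(\kappa^D+Nr_N^2)$ nodes when $\tau$ is fixed.

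### 4.2 Designs of Intrinsic Dimension $d$

**Corollary 4.2.** *Let $0<d\le D$, and suppose that $r_*=(\tau^2/(N\kappa^{2\nu}))^{1/(2\nu+d)}\le1/\kappa$. Assume that*
$$A^{-1}Nr^d\le N(B(X_i,r))\le ANr^d\qquad\text{for all }i\text{ and }r_*\le r\le1.$$
*Then, for every $\nu>0$, we have $n^*\asymp\kappa^D+r_*^{-d}$. Among quasi-uniform meshes, the smallest faithful representation has $n_h\asymp r_*^{-D}$. The constants also depend on $A$, $d$ and the quasi-uniformity ratio.*

The table gives the orders of $n_h$ for $s=2$, linear elements, and fixed $\kappa$ and $\tau$.

| $D$ | Design | Sufficient for regression in [19] | Best quasi-uniform mesh | Best mesh |
|---|---|---|---|---|
| 1 | interval | $N^{1/2}$ | $N^{1/4}$ | $N^{1/4}$ |
| 2 | region | not covered | $N^{1/2}$ | $N^{1/2}$ |
| 2 | curve | not covered | $N^{2/3}$ | $N^{1/3}$ |
| 3 | volume | not covered | $N^{3/4}$ | $N^{3/4}$ |
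| 3 | curve | not covered | $N^{3/2}$ | $N^{1/2}$ |

### 4.3 Replicates and the Threshold $\nu=1$

Fix $\kappa$ and $\tau$, and place all $N$ observations at the center $x_0$ of the cube. Then $d_{\rm eff}\le1$ and $\mathcal I\asymp\log N$ as $N\to\infty$. For $\nu\le1$, Theorem 3.5 gives $n^*\asymp\log N$. Hence $\mathcal I$ cannot be replaced by $d_{\rm eff}$ in part 1.

For $\nu>1$, fix any mesh. With constants depending on $\kappa$ and the mesh, both $f=u$ and $f=u_h$ satisfy
$$\operatorname{Var}(f(x)-\alpha f(x_0))\asymp(1-\alpha)^2+|x-x_0|^2,\qquad x\in\mathcal D,\ \alpha\in\mathbb R.$$
The upper bound holds because $\mathbb H$ and $V_h$ embed in the Lipschitz functions. For the lower bound, test $\delta_x-\alpha\delta_{x_0}$ against $1$ and $\cos(\pi x_d)$ in $\mathbb H$, and against $1$ and $x_d-\frac12$ in $V_h$. So this mesh is $\Gamma'$-faithful for some $\Gamma'$ independent of $N$. Parts 3 and 4 of Theorem 3.5 therefore fail for every $\nu>1$, and the logarithm in part 2 cannot be removed.

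## 5 Discussion and Open Directions

The mesh needed for prediction is described by one function, the local resolution $\rho$, which combines the design, the lengthscale and the noise level. Its integral $\int\rho^{-D}$ is comparable to $\kappa^D+\mathcal I$. We close with questions that our results leave open.

**Smooth Fields.** For $\nu>1$ and strongly clustered designs, we have located $n^*$ only between multiples of $\kappa^D+d_{\rm eff}$ and $\kappa^D+\mathcal I$. For $s>2$ our upper bound uses higher order elements without lumping. We also do not claim that the factor $\delta^{-D/\nu}$ is optimal.

**Rational Approximation.** For noninteger $s$, implementations replace $t^{-s}$ by a rational function [3]. If the two agree within a factor $\Gamma'$ on the discrete spectrum, (2.2) shows that a $\Gamma$-faithful representation becomes $\Gamma\Gamma'$-faithful. The relevant accuracy is thus the relative one.

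**General Domains and Operators.** We use the cube to obtain elliptic regularity by reflection. Reentrant corners should require refinement that is unrelated to the data. For a variable lengthscale, (3.1) suggests a mesh rule, but we have not analyzed it.

**Other Inferential Tasks.** Faithfulness concerns prediction under Gaussian noise. It does not imply that the laws of $Y$ under the two priors are close in total variation, and hyperparameter inference may need finer meshes. We have not treated classification.

## 6 Proof of Main Results

### 6.1 Preliminaries

Let $\omega_T$ be the union of the simplices that touch $T$. It contains boundedly many simplices. The sum of the linear hat functions at the vertices of $T$ equals one on $T$ and is $C/h_T$-Lipschitz. Hence simplices not touching $T$ are at distance at least $ch_T$ from it. The piecewise linear function with values $\max_{T\ni z}h_T$ at the vertices $z$ is $C$-Lipschitz and comparable to $h$. Hence
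$$h(y)\lesssim h(x)+|x-y|.\tag{6.1}$$

For a set $A$ with $N(A)>0$, write $\bar\delta_A=N(A)^{-1}\sum_{X_i\in A}\delta_{X_i}$. The corresponding average of the data has noise variance $\tau^2/N(A)$. By (3.1),
$$\tau^2/N(B(x,r))<(\kappa r)^{2\nu}\qquad\text{if }\rho(x)<r\le1/\kappa.\tag{6.2}$$

We use two standard Gaussian identities. Suppose that finitely many functionals $\mu_j(u)$ are observed with independent Gaussian noises of variances $\tau_j^2$. Let $F$ be the operator on $\mathbb H$ with $\langle Ff,f\rangle_{\mathbb H}=\sum_j\mu_j(f)^2/\tau_j^2$. The mutual information between $u$ and the observations is $\frac12\log\det(1+F)$, which is monotone in $F$. Also,
$$\operatorname{Var}(\mu(u)\mid\text{observations})=\sup_{0\ne f\in\mathbb H}\frac{\mu(f)^2}{\|f\|_{\mathbb H}^2+\langle Ff,f\rangle_{\mathbb H}}.\tag{6.3}$$

Functions on $\mathcal D$ are extended to $2\mathbb Z^D$-periodic functions by even reflection. Cosine series then become Fourier series. Fix a smooth radial function $0\le\phi\le1$ that is supported in $B(0,1)$ and equals one on $B(0,\frac12)$.

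**Lemma 6.1.** *For $y\in\mathcal D$ and $0<r\le2/\kappa$, there is $\phi_{y,r}\in\mathbb H$ such that, on $\mathcal D$,*
$$\mathbf 1_{B(y,r/2)}\le\phi_{y,r}\le C\,\mathbf 1_{B(y,r)}.$$
*If the points $y_j$ are $2r$-separated, then $\|\sum_j\alpha_j\phi_{y_j,r}\|_{\mathbb H}\lesssim(\kappa r)^{-\nu}|\alpha|$. Consequently,*
$$\operatorname{Var}u(x)\gtrsim1,\qquad R(x,a)\ge\sigma^2(x)\gtrsim(\kappa\rho(x))^{2\nu}.\tag{6.4}$$

*Proof.* Sum $\phi((\cdot-y')/r)$ over all reflected images $y'$ of $y$. Only boundedly many terms are nonzero on $\mathcal D$, and $|x-y'|\ge|x-y|$ for $x\in\mathcal D$. This gives the pointwise bounds.

The terms of $f=\sum_j\alpha_j\phi_{y_j,r}$ have disjoint supports. Since $\kappa\le2/r$, we get $\|f\|\lesssim r^{D/2}|\alpha|$ and $\|(\kappa^2-\Delta)^mf\|\lesssim r^{D/2-2m}|\alpha|$. Hölder's inequality for the spectral sums gives $\|f\|_{(s)}\lesssim r^{-\nu}|\alpha|$. For (6.4), insert $\phi_{x,1/\kappa}$ and $\phi_{x,\rho(x)}$ in (6.3), without and with the data respectively. ∎

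**Lemma 6.2.** *Let $S$ range over cubes or shape-regular simplices in $\mathcal D$ with disjoint interiors and diameters $h_S$. Let $P_S$ be the $L^2(S)$ projection onto polynomials of degree at most $p$. Then*
$$\sum_Sh_S^{-2\nu}\|f-P_Sf\|_{L^\infty(S)}^2\lesssim\|f\|_{(s)}^2.$$

*Proof.* On a reference cell, the Bramble–Hilbert lemma bounds the $H^s$ distance from $f$ to polynomials of degree less than $s$ by the seminorm $|f|_{H^s}$. For noninteger $s$ this is the Slobodeckij seminorm; see [9]. We have $p\ge\lceil s\rceil-1$, the projection $P_S$ is bounded on $L^\infty(S)$, and $H^s$ embeds in $L^\infty$. Scaling gives $\|f-P_Sf\|_{L^\infty(S)}\lesssim h_S^\nu|f|_{H^s(S)}$. Finally, $\sum_S|f|_{H^s(S)}^2\le|f|_{H^s(\mathcal D)}^2\lesssim\|f\|_{(s)}^2$, by Parseval's identity for the periodic extension. ∎

### 6.2 Consequences of Faithfulness

*Proof of Proposition 2.1.* Since $\sigma^2(x)=\min_aR(x,a)$, and likewise for $\sigma_h^2(x)$, the variance bounds follow. If $a_h$ minimizes $R_h(x,\cdot)$, then $R(x,a_h)\le\Gamma\sigma_h^2(x)\le\Gamma^2\sigma^2(x)$. By orthogonality, $R(x,a_h)=\sigma^2(x)+\mathbb E(\hat f_h(x)-\hat f(x))^2$. This proves part 1.

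For part 2, use $t^{-2}R(x,ta)\to a^\top\Sigma a$ as $t\to\infty$, and the same limit for $R_h$. Put $S_h=K_h\Sigma_h^{-1}$. Its trace is $\tau^{-2}\sum_i\sigma_h^2(X_i)$, which lies within a factor $\Gamma$ of $d_{\rm eff}$. The trace is also at most $\operatorname{rank}K_h$.

For part 3, the identity $e^{-\mathcal I}=\mathbb E\exp(-\sum_iu(X_i)^2/2\tau^2)$ gives
$$\mathcal I\le\frac{Nr_N^2}{2\tau^2}-\log\mathbb P(\|u\|_\infty<r_N).$$
Let $\mathbf f_0=(f_0(X_i))_i$. At the design points the posterior has mean $S_hY$ and covariance $\tau^2S_h$. So $N$ times the risk equals
$$|\tau^2\Sigma_h^{-1}\mathbf f_0|^2+\tau^2\operatorname{tr}(S_h^2+S_h)\le\Gamma\tau^2\big(\mathbf f_0^\top\Sigma^{-1}\mathbf f_0+4\mathcal I\big).$$
Now use $\mathbf f_0^\top\Sigma^{-1}\mathbf f_0=\min_g\{\|g\|_{\mathbb H}^2+\tau^{-2}\sum_i(g-f_0)(X_i)^2\}$. The last bracket is then at most $3Nr_N^2/\tau^2+4\varphi_{f_0}(r_N)$. ∎

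### 6.3 Information Gain and Mesh Size

*Proof of Theorem 3.1.* We take dyadic cubes half-open, so that each generation partitions $\mathcal D$. The *roots* are the largest dyadic cubes of diameter at most $1/\kappa$. There are $\asymp\kappa^D$ of them, and we consider only roots and their descendants. For such a cube $Q$, with diameter $h_Q$, put
$$w(Q)=N(Q)(\kappa h_Q)^{2\nu}/\tau^2.$$
Let $\mathcal H$ be the finite set of *heavy* cubes, those with $w(Q)>1$. Passing to the parent multiplies $w$ by at least $4^\nu$, so parents of heavy cubes are heavy. We compare both sides of the theorem with $\kappa^D+\#\mathcal H$.

*Step 1: $\int\rho^{-D}\asymp\kappa^D+\#\mathcal H$.* On a heavy cube $Q$ we have $\rho\le h_Q$. Summing a geometric series gives $\sum_{Q\in\mathcal H}|Q|^{-1}\mathbf 1_Q\lesssim\rho^{-D}$. Together with $\rho\le1/\kappa$, this proves the lower bound on the integral.

For the upper bound, fix $A\ge4$ with $(A/2)^{2\nu}\ge2^D$, and suppose that $\rho(x)\le c/\kappa$ with $c$ small. The ball $B(x,2\rho(x))$ meets at most $2^D$ dyadic cubes with side in $[A\rho(x),2A\rho(x))$. By (6.2), one of them is heavy. Hence, for all $x$,
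$$\rho(x)^{-D}\lesssim\kappa^D+\sum_{Q\in\mathcal H}|Q|^{-1}\mathbf 1\{\operatorname{dist}(x,Q)\le h_Q\}.$$
Integration completes the step.

*Step 2: $\#\mathcal H\lesssim\mathcal I$.* We share the precision of each observation among the heavy cubes that contain it. Put $C_\nu=(1-4^{-\nu})^{-1}$. For each $Q\in\mathcal H$, consider an auxiliary observation of $\bar\delta_Q(u)$ with independent noise of variance $\tau_Q^2=C_\nu(\kappa h_Q)^{2\nu}$. The sum of $1/w(Q)$ over the heavy cubes containing a given point is at most $C_\nu$. By Jensen's inequality,
$$\sum_{Q\in\mathcal H}\frac{\bar\delta_Q(f)^2}{\tau_Q^2}\le\sum_{Q\in\mathcal H}\frac1{C_\nu\tau^2w(Q)}\sum_{X_i\in Q}f(X_i)^2\le\frac1{\tau^2}\sum_if(X_i)^2.$$
So the auxiliary observations carry information at most $\mathcal I$.

Order them by decreasing $h_Q$. Let $v_Q$ be the variance of $\bar\delta_Q(u)$ given the earlier ones. By the chain rule, their information equals $\frac12\sum_Q\log(1+v_Q/\tau_Q^2)$. Take $f=\phi_{y,2h_Q}$ in (6.3), where $y$ is the center of $Q$. Then $\bar\delta_Q(f)\ge1$. The support of $f$ meets boundedly many cubes of each diameter $2^jh_Q$, $j\ge0$. The denominator in (6.3) is therefore at most
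$$C(\kappa h_Q)^{-2\nu}\Big(1+\sum_{j\ge0}4^{-\nu j}\Big).$$
Thus $v_Q\gtrsim\tau_Q^2$, and each heavy cube contributes at least a constant.

*Step 3: $\mathcal I\lesssim\kappa^D+\#\mathcal H$.* Let $\mathcal Q$ consist of the roots and the children of heavy cubes, so that $\#\mathcal Q\lesssim\kappa^D+\#\mathcal H$. The members of $\mathcal Q$ that are not heavy partition $\mathcal D$; call them leaves.

For $Q\in\mathcal Q$, let $q_{Q,j}$ be a basis of the polynomials of degree at most $p$, orthonormal for the uniform probability on $Q$. These polynomials are bounded by a constant on $Q$. Introduce new observations
$$W_{Q,j}=\frac1{|Q|}\int_Qu\,q_{Q,j}+(\kappa h_Q)^\nu Z_{Q,j},$$
with fresh independent standard normal noises. By Lemma 6.2, $\sum_jW_{Q,j}q_{Q,j}(x)$ predicts $u(x)$ with mean squared error at most $C(\kappa h_Q)^{2\nu}$. Hence
$$\operatorname{Var}\big(u(x)\mid(W_{Q,j})_j\big)\lesssim(\kappa h_Q)^{2\nu},\qquad x\in Q.\tag{6.5}$$

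Reveal these observations from large cubes to small ones. The conditional variance of each is at most a constant times its noise variance. For a root this follows from $\operatorname{Var}u(x)\lesssim1$, and otherwise from (6.5) for the parent. Writing $I(\cdot\,;\cdot)$ for mutual information, we get $I(u;W)\lesssim\#\mathcal Q$. Since $\log\det(1+F)\le\operatorname{tr}F$,
$$I(u;Y\mid W)\le\frac1{2\tau^2}\sum_i\operatorname{Var}(u(X_i)\mid W)\lesssim\sum_{Q\text{ leaf}}w(Q)\le\#\mathcal Q.$$
Finally, $\mathcal I\le I(u;W)+I(u;Y\mid W)$. ∎

*Proof of Lemma 3.2.* We use the following facts from Stevenson [23]. Meshes obtained from the Kuhn triangulation by newest vertex bisection are uniformly shape-regular. Bisecting $T$ and restoring conformity takes finitely many steps. Every simplex $T'$ created in doing so satisfies $h_T\lesssim h_{T'}$ and $\operatorname{dist}(T,T')\lesssim h_{T'}$ [23, Theorems 5.1 and 5.2].

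Suppose that the rule selects $T$, with barycenter $x$. For $y$ in such a $T'$,
$$\epsilon\rho(y)\le2h_T+|x-y|\lesssim h_{T'}.$$
The initial simplices also satisfy $\epsilon\rho\le h$. So $h\gtrsim\epsilon\rho$ at all times, and the rule terminates because $\min\rho>0$.

At termination, each $T$ satisfies $h_T\le\epsilon\rho(x)/2$ at its barycenter. The Lipschitz property then gives $h_T\le\epsilon\rho$ on all of $T$. Hence $n_h\asymp\epsilon^{-D}\int\rho^{-D}$, and Theorem 3.1 applies. ∎

### 6.4 Relative Error Bounds

*Proof of Lemma 3.3.* For $\lambda\ge1$, put $\ell=\eta\wedge\lambda^{-1}$ and
$$F=\|(\lambda^2-\Delta)^{-m}g\|,\qquad F_h^2=\sum_i(\lambda^2+\Lambda_{h,i})^{-2m}(g,\psi_{h,i})^2.$$
We will prove that, uniformly in $\lambda$,
$$|F_h-F|\lesssim\mathcal E:=\|\ell^{2m}g\|+\epsilon^{2m}F.\tag{6.6}$$

*Step 1: (6.6) implies the lemma.* If $s=2m$, take $\lambda=\kappa$. If $s<2m$, use
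$$x^{-s}=c_s\int_0^\infty t^{2m-s-1}(x+t)^{-2m}\,dt.$$
With $\lambda^2=\kappa^2+t$, the quantities $\|g\|_{(-s)}$ and $\|g\|_{(-s),h}$ are the norms of $F$ and $F_h$ in $L^2(c_st^{2m-s-1}dt)$. The lemma then follows from the triangle inequality and
$$\int_0^\infty t^{2m-s-1}\big(\eta^{4m}\wedge t^{-2m}\big)\,dt=C\eta^{2s}.$$

From now on $\lambda$ is fixed. Write
$$L=\lambda^2-\Delta,\qquad\mathcal A(v,w)=(\nabla v,\nabla w)+\lambda^2(v,w),\qquad\langle w\rangle_r^2=\sum_{j=0}^r\lambda^{2(r-j)}|\nabla^jw|^2.$$
Thus $\langle w\rangle_r$ is a function on $\mathcal D$. For $w$ in the domain of $L^k$, Parseval's identity gives $\|\langle w\rangle_{2k}\|\lesssim\|L^kw\|$. We postpone lumping to Step 6.

*Step 2: weighted regularity.* Put $z_k=L^{-k}g$. We claim that
$$\|\ell^{2m}\langle z_k\rangle_{2k}\|\lesssim\mathcal E,\qquad1\le k\le m.\tag{6.7}$$
Since $z_k=L^{m-k}z_m$, it suffices to treat $k=m$.

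Extend all functions by reflection. Following Agmon's device, consider $U(y,t)=z_m(y)e^{i\lambda t}$, which solves $(-\Delta_{y,t})^mU=ge^{i\lambda t}$ in $\mathbb R^{D+1}$. On the cylinders $C_r=B(x,r)\times(-r,r)$, the interior elliptic estimate reads
$$\|\nabla^{2m}U\|_{C_r}\lesssim\|\Delta^mU\|_{C_{2r}}+r^{-2m}\|U\|_{C_{2r}}.$$
It follows that
$$\|\langle z_m\rangle_{2m}\|_{B(x,r)}^2\lesssim\|g\|_{B(x,2r)}^2+r^{-4m}\|z_m\|_{B(x,2r)}^2.$$
Choose $r=r(x)=\ell(x)/(4\epsilon)$. This function is $\frac14$-Lipschitz, and $\ell\asymp\ell(x)$ on $B(x,2r(x))$. Multiply by $\ell(x)^{4m}r(x)^{-D}$ and integrate in $x$ over a period cell. For $j=1,2$ and every $y$, the integral of $r(x)^{-D}$ over $\{x\in\mathbb R^D:|x-y|<jr(x)\}$ is comparable to one. Fubini's theorem and periodicity give (6.7).

*Step 3: interpolation.* Let $J:L^2\to V_h$ be elementwise $L^2$ projection followed by averaging at the Lagrange nodes. It fixes $V_h$, and by [10],
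$$\|\nabla^j(w-Jw)\|_T\lesssim h_T^{r-j}\|\nabla^rw\|_{\omega_T}\qquad\text{for }j\in\{0,1\},\ j\le r\le p+1.$$
Let $\ell_T$ and $\eta_T$ be the values of $\ell$ and $\eta$ at the barycenter of $T$. Since $h\le\eta$, both functions are comparable to these values on $\omega_T$. Take the better of the bounds of order $r$ and of order $j$, and use $\lambda\ell\le1$. This gives
$$\|w-Jw\|_T+\ell_T\|\langle w-Jw\rangle_1\|_T\lesssim\ell_T^r\|\langle w\rangle_r\|_{\omega_T},\qquad2\le r\le p+1.\tag{6.8}$$

Next let $v\in V_h$, $1\le j\le4m$ and $\chi=(1-J)(\ell^jv)$. We can write $\chi=(1-J)((\ell^j-\ell_T^j)v)$. Almost everywhere, $|\nabla\ell|\le\epsilon\ell/\eta$. So on $\omega_T$,
$$|\nabla\ell^j|\lesssim\epsilon\ell_T^j/\eta_T,\qquad|\ell^j-\ell_T^j|\lesssim\epsilon\ell_T^jh_T/\eta_T.$$
The bounds for $J$ and the inverse inequality $h_T\|\nabla v\|_T\lesssim\|v\|_T$ now yield
$$\|\chi\|_T+\ell_T\|\langle\chi\rangle_1\|_T\lesssim\epsilon\,\ell_T^j\|v\|_{\omega_T}.\tag{6.9}$$

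*Step 4: local estimates.* Set $z_{h,0}=g$. Define $z_{h,k}\in V_h$ by $\mathcal A(z_{h,k},v)=(z_{h,k-1},v)$ for all $v\in V_h$. Then $F_h=\|z_{h,m}\|$ and $F=\|z_m\|$. The errors $e_k=z_k-z_{h,k}$ satisfy $e_0=0$ and
$$\mathcal A(e_k,v)=(e_{k-1},v),\qquad v\in V_h.\tag{6.10}$$
For $1\le k\le m$, split $e_k=\zeta_k+\theta_k$, with $\zeta_k=z_k-Jz_k$ and $\theta_k\in V_h$. By (6.7) and (6.8) with $r=2k$,
$$\|\ell^{2m-2k}\zeta_k\|+\|\ell^{2m-2k+1}\langle\zeta_k\rangle_1\|\lesssim\mathcal E.\tag{6.11}$$
Define $b_0=0$ and
$$b_{2k-1}=\|\ell^{2m-2k+1}\langle\theta_k\rangle_1\|,\qquad b_{2k}=\|\ell^{2m-2k}\theta_k\|,\qquad\bar b=\max_{i\le2m}b_i.$$
We claim that
$$b_i^2\lesssim\bar b\,(\mathcal E+\epsilon\bar b+b_{i-1}),\qquad1\le i<2m.\tag{6.12}$$

For $i=2k-1$, let $j=2m-2k+1$ and $v=J(\ell^{2j}\theta_k)$. The product rule and (6.9) give
$$|\mathcal A(\theta_k,v)-b_i^2|\lesssim\epsilon b_ib_{i+1},\qquad\|\ell^{-j}\langle v\rangle_1\|+\|\ell^{-j-1}v\|\lesssim\bar b.$$
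By (6.10) and (6.11),
$$\mathcal A(\theta_k,v)=(e_{k-1},v)-\mathcal A(\zeta_k,v)\lesssim(\mathcal E+b_{i-1})\,\bar b.$$
This proves (6.12) for odd $i$.

For $i=2k<2m$, let $j=2m-2k$ and again $v=J(\ell^{2j}\theta_k)$. Now (6.9) gives
$$|(\theta_k,v)-b_i^2|\lesssim\epsilon b_i^2,\qquad\|\ell^{-j}v\|\lesssim b_i,\qquad\|\ell^{1-j}\langle v\rangle_1\|\lesssim b_{i-1}+\epsilon b_i.$$
By (6.10) with $k+1$ in place of $k$, and by (6.11),
$$(\theta_k,v)=\mathcal A(e_{k+1},v)-(\zeta_k,v)\lesssim(\mathcal E+b_{i+1})(b_{i-1}+\epsilon b_i)+\mathcal Eb_i.$$
This proves (6.12) for even $i$.

*Step 5: duality and absorption.* For $1\le k\le m+1$, put $w_k=L^{-(m-k+1)}e_m$. For $k\le m$ we have $\mathcal A(e_k,w_k)=(e_k,w_{k+1})$. Hence (6.10) gives
$$(e_k,w_{k+1})-(e_{k-1},w_k)=\mathcal A(e_k,w_k-Jw_k)-(e_{k-1},w_k-Jw_k).$$
The left sides sum to $\|e_m\|^2$. On the right, apply (6.8) with $r=2m-2k+2\le p+1$, and use $\|\langle w_k\rangle_r\|\lesssim\|e_m\|$. The $k$-th term is at most $C\|e_m\|(\mathcal E+b_{2k-1}+b_{2k-2})$. Therefore
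$$b_{2m}\lesssim\mathcal E+\sum_{i<2m}b_i.\tag{6.13}$$

Suppose that $\bar b>0$, and put $t=\mathcal E/\bar b+\epsilon$. If $t\le1$, induction in (6.12) gives $b_i\lesssim t^{2^{-i}}\bar b$ for $i<2m$. Then (6.13) gives $\bar b\lesssim t^{2^{-2m}}\bar b$. So in all cases $t\ge t_0$, for a constant $t_0\in(0,1]$ independent of $\epsilon$. With $\epsilon_0=t_0/2$ we conclude that $\bar b\le2\mathcal E/t_0$. In particular,
$$\|e_m\|+\|\ell\langle e_m\rangle_1\|\lesssim\mathcal E.\tag{6.14}$$
This proves (6.6) without lumping.

*Step 6: lumping.* Here $m=p=1$. Write $z=z_1$, $z_h=z_{h,1}$, $\|v\|_h^2=(v,v)_h$ and $q(v,w)=(v,w)_h-(v,w)$. The contribution $q_T$ of a simplex is positive semidefinite by Jensen's inequality, and it vanishes on constants. Scaling gives
$$q_T(v,v)\lesssim\|v\|_T^2\wedge h_T^2\|\nabla v\|_T^2\lesssim\ell_T^2\|\langle v\rangle_1\|_T^2.\tag{6.15}$$
Let $\tilde{\mathcal A}=\mathcal A+\lambda^2q$. Then $F_h=\|\tilde z\|_h$, where $\tilde z\in V_h$ solves $\tilde{\mathcal A}(\tilde z,v)=(g,v)$ for all $v\in V_h$. The difference $w=z_h-\tilde z$ satisfies
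$$\tilde{\mathcal A}(w,w)=\lambda^2q(z_h,w)\lesssim\lambda^2\|\ell^2\langle z_h\rangle_1\|\,\tilde{\mathcal A}(w,w)^{1/2}.$$
Since $\lambda^2\|w\|_h^2\le\tilde{\mathcal A}(w,w)$, the bounds (6.7) and (6.14) give
$$\|w\|_h\lesssim\lambda\|\ell^2\langle z_h\rangle_1\|\le\|\ell^2\langle z\rangle_2\|+\|\ell\langle e_1\rangle_1\|\lesssim\mathcal E.$$

Testing $Lz=g$ with $\ell^2z$ gives
$$\|\ell\langle z\rangle_1\|^2\le\|\ell^2g\|F+2\epsilon\|\ell\nabla z\|F,$$
so $\|\ell\langle z\rangle_1\|^2\lesssim\mathcal EF$. By (6.14) and (6.15), $0\le q(z_h,z_h)\lesssim\mathcal EF+\mathcal E^2$. We also know that $|\|z_h\|-F|\lesssim\mathcal E$. Hence $F-C\mathcal E\le\|z_h\|_h\le F+C\mathcal E$. Together with the bound on $w$, this proves (6.6). ∎

*Proof of Theorem 3.4.* Fix $x$ and $a$, write $R=R(x,a)$, and let $\mu=\delta_x-\sum_ia_i\delta_{X_i}$. Assign each atom to one simplex containing it, so that $\mu=\sum_T\mu_T$. Let $|\mu_T|$ be the total variation of $\mu_T$, and put
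$$\mathcal M^2=\sum_Th_T^{2\nu}|\mu_T|^2.$$
For $y\in T$ we have $h_T\le\epsilon\rho(y)$, and so $T\subset B(y,\rho(y))$. Therefore $N(T)(\kappa h_T)^{2\nu}\le\epsilon^{2\nu}\tau^2$. By the Cauchy–Schwarz inequality and (6.4),
$$\kappa^{2\nu}\mathcal M^2\le2\epsilon^{2\nu}\big((\kappa\rho(x))^{2\nu}+\tau^2|a|^2\big)\lesssim\epsilon^{2\nu}R.\tag{6.16}$$

Define a piecewise polynomial $g$ by $(g,f)=\sum_T\mu_T(P_Tf)$ for all $f\in L^2$. It has three properties.

- It acts on $V_h$ as $\mu$ does, so $\|g\|_{(-s),h}=\|\mu\|_{(-s),h}$.
- Lemma 6.2 and duality give $\|\mu-g\|_{(-s)}\lesssim\mathcal M$.
- Scaling gives $\|g\|_T\lesssim h_T^{-D/2}|\mu_T|$. Since $\eta\lesssim h$, we get $\|\eta^sg\|\lesssim\mathcal M$.

Lemma 3.3 now yields
$$\big|\,\|\mu\|_{(-s),h}-\|\mu\|_{(-s)}\big|\lesssim\mathcal M+\epsilon^{2m}\|\mu\|_{(-s)}.$$
By (2.2), (6.16) and $2m>\nu$, we conclude that $|R_h(x,a)^{1/2}-R^{1/2}|\lesssim\epsilon^\nu R^{1/2}$. ∎

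### 6.5 Optimality

*Proof of Theorem 3.5.* Part 1 follows from Lemma 3.2 and Theorem 3.4. In the rest of the proof, $u_h$ is $\Gamma$-faithful, and constants may depend on $\Gamma$ and $\beta$.

**Part 2.** For $x\in T$, (6.4) and an inverse inequality give
$$1\lesssim\operatorname{Var}u_h(x)\le\kappa^{-D}\sum_i\psi_{h,i}(x)^2=\kappa^{-D}\sup_{0\ne v\in V_h}\frac{v(x)^2}{(v,v)_h}\lesssim(\kappa h_T)^{-D}.$$
Hence $\kappa h\lesssim1$ and $n_h\gtrsim\kappa^D$. The remaining bounds follow from Proposition 2.1 and (2.1).

**Part 3.** The idea is that a piecewise polynomial is too smooth inside a large element. For $\nu<1$,
$$\mathbb E(u(y)-u(y'))^2\lesssim\kappa^{2\nu}\sum_{k\ne0}|k|^{-2s}\big(1\wedge|k|^2|y-y'|^2\big)\lesssim(\kappa|y-y'|)^{2\nu}.$$
Let $x\in T$ and $r=\rho(x)$. We may assume that $r/h_T$ is smaller than any given constant. Let $a$ be the weights that average the data in $B=B(x,2r)$. By (6.2), $\tau^2|a|^2\le(2\kappa r)^{2\nu}$.

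Put $U(y)=u_h(y)-\bar\delta_B(u_h)$. For $y\in\omega_T$,
$$\mathbb EU(y)^2\le\Gamma R(y,a)\lesssim(\kappa h_T)^{2\nu}.$$
The map $U$ is continuous and piecewise polynomial, with values in $L^2(\mathbb P)$. By the inverse inequality, it is Lipschitz on $B(x,ch_T)\cap\mathcal D$ with constant $C(\kappa h_T)^\nu/h_T$.

Choose $y\in\mathcal D$ with $|y-x|=t:=\sqrt{rh_T}$. We may assume that $4r\le t<ch_T$. Since $\bar\delta_B(U)=0$,
$$R_h(y,a)\lesssim(\kappa h_T)^{2\nu}(t/h_T)^2+(\kappa r)^{2\nu}.$$
On the other hand, $\phi_{y,t/2}$ vanishes on $B$, so Lemma 6.1 gives $R(y,a)\gtrsim(\kappa t)^{2\nu}$. Faithfulness forces
$$1\lesssim(r/h_T)^{1-\nu}+(r/h_T)^\nu.$$
Hence $h\lesssim\rho$. Theorem 3.1 then gives $n_h\gtrsim\int\rho^{-D}\asymp\kappa^D+\mathcal I$.

**Part 4.** For $\nu=1$ the preceding argument gives no local bound. We show instead that every element that is too large must be paid for by grading around it. Put $\rho_T=\min_T\rho$. By Theorem 3.1, it suffices to prove
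$$\int_T\rho^{-D}\lesssim1+\log_+\frac{h_T}{\rho_T}\qquad\text{and}\qquad\sum_T\log_+\frac{h_T}{\rho_T}\lesssim n_h.\tag{6.17}$$

*Step 1: an element holds boundedly many clusters at each scale.* Let $A\ge4$ be a large constant, and let $r\le ch_T$, with $c$ small in terms of $A$. Take $2Ar$-separated points $y_1,\dots,y_k$ in $\{y\in T:\rho(y)<2r\}$. For $\alpha\in\mathbb R^k$, let
$$\mu=\sum_j\alpha_j\bar\delta_{B(y_j,2r)}=\sum_ia_i\delta_{X_i}.$$
This measure is supported in $\omega_T$. By (6.2), $\tau^2|a|^2\le(2\kappa r)^2|\alpha|^2$. Testing against $\sum_j\alpha_j\phi_{y_j,Ar}$ gives $\operatorname{Var}\mu(u)\gtrsim(A\kappa r)^2|\alpha|^2$, with a constant independent of $A$.

If $k>\dim V_h|_{\omega_T}$, we can choose $\alpha\ne0$ so that $\mu$ annihilates $V_h$. Then $a^\top\Sigma_ha=\tau^2|a|^2$, which contradicts $\Sigma\preceq\Gamma\Sigma_h$ once $A$ is large. So $k\lesssim1$, and the set $\{y\in T:\rho(y)<2r\}$ has volume at most $Cr^D$. Summing over the dyadic scales between $\rho_T$ and $ch_T$ proves the first bound in (6.17).

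*Step 2: the cost of grading.* Call $T$ *coarse* if $\rho_T\le c_1h_T$, where $c_1$ is a small constant. Only coarse elements matter for the second bound in (6.17). Split them into boundedly many classes so that no two elements of a class touch, and fix one class.

For $T$ in this class, let $B_T$ be the ball of radius $2\rho_T$ around a minimizer of $\rho$ on $T$. Let $x_T$ be the barycenter of $\bar\delta_{B_T}$. This measure is supported within distance $4\rho_T$ of $x_T$. By convexity, $x_T$ is at distance at least $\beta/\kappa$ from $\partial\mathcal D$. If $c_1$ is small, distinct members of the class satisfy $|x_T-x_{T'}|\gtrsim h_T+h_{T'}$. Define
$$S_T=\frac\beta\kappa\wedge\min_{T'\ne T}|x_T-x_{T'}|,$$
where the minimum is over the class. Since $\kappa h\lesssim1$, we have $S_T\gtrsim h_T$.

The balls $B(x_T,S_T/2)$ are disjoint and lie in $\mathcal D$. By (6.1), $h(y)\lesssim h_T+|y-x_T|$. Integrating $h^{-D}$ over these balls gives
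$$\sum_T\log_+(S_T/h_T)\lesssim n_h.$$
It remains to show that
$$\log(h_T/\rho_T)\lesssim1+\log_+(S_T/h_T).\tag{6.18}$$

*Step 3: a family of predictors.* Fix $T$ and write $S=S_T$. If $S=|x_T-x_{T'}|$ for some $T'$ in the class, put $e=(x_{T'}-x_T)/S$ and
$$\mu_t=\delta_{x_T+te}-(1-t/S)\,\bar\delta_{B_T}-(t/S)\,\bar\delta_{B_{T'}}.$$
In this case $8\rho_{T'}\le S$, provided $c_1$ is small. Otherwise $S=\beta/\kappa$, and we take any unit vector $e$ and put $\mu_t=\delta_{x_T+te}-\bar\delta_{B_T}$.

In both cases $\mu_t$ defines a linear predictor at $x_T+te$, with weights that are affine in $t$. Let $R(t)$ and $R_h(t)$ be its mean squared errors. We claim that
$$R(t)\asymp\kappa^2t^2\log(S/t),\qquad4\rho_T\le t\le S/8.\tag{6.19}$$

For the upper bound, (6.2) shows that the noise contributes at most $C\kappa^2t^2$. Moreover,
$$\operatorname{Var}\mu_t(u)\lesssim\kappa^2\sum_{k\ne0}(\kappa+|k|)^{-D-2}\mu_t(\Psi_k)^2,\qquad|\mu_t(\Psi_k)|\lesssim1\wedge t|k|.$$
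The frequencies $|k|>1/S$ contribute at most $C\kappa^2t^2\log(S/t)$. The others contribute at most $C\kappa^2t^2$. In the second case this is because $1/S\asymp\kappa$. In the first case it is because $\mu_t$ annihilates affine functions, so that $|\mu_t(\Psi_k)|\lesssim tS|k|^2$.

For the lower bound, let $k_0=\lfloor\log_2(S/2t)\rfloor$. For $1\le j\le k_0$, put $r_j=2^{-j}S$ and
$$f_j(y)=e\cdot(y-x_T)\,\phi\big((y-x_T)/r_j\big).$$
Each $f_j$ is supported in $B(x_T,S/2)$ and equals $e\cdot(y-x_T)$ for $|y-x_T|\le t$. Hence $\mu_t(f_j)=t$. Since $s=1+D/2$, scaling as in Lemma 6.1 gives $\|f_j\|\lesssim r_j^s$ and $\|f_j\|_{(2s)}\lesssim r_j^{-s}$. For $i\le j$, the inner product of $f_i$ and $f_j$ associated with $\|\cdot\|_{(s)}$ is therefore bounded by
$$\|f_i\|_{(2s)}\|f_j\|\lesssim2^{-s(j-i)}.$$
So $f=\sum_jf_j$ satisfies $\|f\|_{(s)}^2\lesssim k_0$, and
$$R(t)\ge\mu_t(f)^2/\|f\|_{\mathbb H}^2\gtrsim\kappa^2t^2k_0.$$
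This proves (6.19).

*Step 4: a polynomial cannot follow the logarithm.* Choose $c_2$ so that $c_2h_T\le S/8$ and the closed ball of radius $c_2h_T$ around $x_T$ lies in $\omega_T$. This choice does not depend on $c_1$ once $c_1$ is small, so we may assume $c_1\le c_2/4$. The interval $[4\rho_T,c_2h_T]$ splits into boundedly many intervals, on each of which $x_T+te$ stays in one simplex. On such an interval $[t_0,t_1]$, faithfulness and (6.19) give
$$\kappa^{-2}R_h(t)=\sum_{j=0}^{2p}\alpha_jt^j\asymp t^2G(t),\qquad G(t):=\log(S/t)\ge\log8.$$

We claim that $G(t_0)\lesssim G(t_1)$. Let $A$ be a large constant. If $t_1\le2At_0$, then $G(t_0)\le G(t_1)+\log(2A)$ and the claim holds. Otherwise, use the equivalence of norms for polynomials on $[t_0,2t_0]$ and on $[t_1/2,t_1]$. It gives
$$|\alpha_j|\lesssim t_0^{2-j}G(t_0)\quad(j\le1),\qquad|\alpha_j|\lesssim t_1^{2-j}G(t_1)\quad(j\ge2).$$
Evaluating the polynomial at $t=At_0$ yields
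$$G(t_0)-\log A\le C\big(G(t_0)/A+G(t_1)\big),$$
with $C\ge1$ independent of $A$. Taking $A=2C$ proves the claim.

Chaining the claim over the intervals gives $\log(S/4\rho_T)\lesssim\log(S/c_2h_T)$. Since $S\gtrsim h_T$, this implies (6.18). ∎

### 6.6 Examples

*Proof of Corollary 4.1.* The number of heavy cubes of diameter $r$ is at most $Cr^{-D}$. It is also at most $\sum_{h_Q=r}w(Q)=N(\kappa r)^{2\nu}/\tau^2$. Summing the smaller of the two bounds over all generations gives
$$\#\mathcal H\lesssim(N\kappa^{2\nu}/\tau^2)^{D/(2\nu+D)}.$$
The proof of Theorem 3.1 shows that $\kappa^D+\mathcal I\asymp\kappa^D+\#\mathcal H$. Now apply parts 1 and 2 of Theorem 3.5. ∎

*Proof of Corollary 4.2.* A ball of radius at most $r_*/2$ that meets the design lies in some $B(X_i,r_*)$. It therefore holds at most $ANr_*^d$ points, and so $\rho\gtrsim r_*$ everywhere. By (6.4),
$$d_{\rm eff}\gtrsim N(\kappa r_*)^{2\nu}/\tau^2=r_*^{-d}.$$
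The lower bound on $N(B(X_i,r))$ and a packing argument show that the design is covered by $Cr^{-d}$ balls of radius $r$, for $r_*\lesssim r\lesssim1$. Heavy cubes meet the design and have diameter at least $\min\rho$. Hence $\#\mathcal H\lesssim r_*^{-d}$. Parts 1 and 2 of Theorem 3.5 give $n^*\asymp\kappa^D+r_*^{-d}$.

A uniform mesh with $h$ a small multiple of $r_*$ is adapted, with constant $\eta$. By Theorem 3.4 it is faithful. Conversely, on a quasi-uniform mesh of size $h\ge r_*$, at most $Ch^{-d}$ simplices meet the design, so $\operatorname{rank}K_h\lesssim h^{-d}$. If the representation is faithful, Proposition 2.1 gives $r_*^{-d}\lesssim h^{-d}$. Thus $h\lesssim r_*$ and $n_h\gtrsim r_*^{-D}$. ∎
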